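\documentclass[11pt]{amsart}
\usepackage{amssymb}
\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\a{\alpha}
\def\d{\delta}
\def\veps{\varepsilon}
\newcommand{\dual}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\OT}{OT}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title[Optimal transport with general smooth costs]{Optimal transport to discretization accuracy in almost linear time for every cost function with four bounded derivatives}
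\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{65K10, 49M25, 90C08, 68Q25}
\begin{abstract}
We determine the work needed to solve a discretized optimal transport problem when only the smoothness of the cost function is known. For $n$ atoms in the unit cube of fixed dimension $d$ and a cost of H\"older smoothness $k$, a transport plan and feasible multipliers with duality gap $\veps$ are computed in $\cO((n+\veps^{-\max\{d/2,\,2d/k\}})^{1+\a})$ real-number operations, for every $\a>0$. No convexity, twist condition or regularity of solutions is assumed. On quasiuniform meshes with $\veps=h^2$ and $k\ge 2$ the resulting exponent of $n$ is $\max\{1,4/k\}$, and we prove that it is optimal in the worst case. Four derivatives are thus necessary and sufficient for almost linear complexity. The method represents active sets, which need not be sparse, by the paths of a small network.
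\end{abstract}
\keywords{Optimal transport, active sets, complexity, $c$-transform, semialgebraic parametrization}
\maketitle

\section{Introduction}
The {\em optimal transport problem} asks for the cheapest coupling of two probability measures when moving a unit of mass from $x$ to $y$ costs $c(x,y)$. Replacing the measures by $M$ and $N$ atoms in the nodes of triangulations of mesh-size $h$ leads to a linear program with $MN$ unknowns. For sufficiently regular data this changes the optimal cost by $\cO(h^2)$. Bartels and Hertzog~\cite{BH17} proposed to solve the program up to the same tolerance by an active set strategy that uses no particular features of~$c$. Their experiments show active sets of size comparable to $n=M+N$. However, no complexity bound is proved, and all $MN$ optimality conditions are tested. This article answers the question behind their method: how fast can the problem be solved reliably if nothing is known about $c$ except that it is smooth?

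We work in the unit cube of a fixed dimension $d$ and count operations with real numbers. Our main result, Theorem~\ref{thm_main}, applies to every cost function of H\"older smoothness $k$ and to arbitrary atoms and weights. For every $\a>0$ it provides a transport plan, and multipliers certifying its optimality up to $\veps$, in
\[
\cO\big((n+\veps^{-\gamma})^{1+\a}\big) \text{ operations}, \qquad \gamma=\max\{d/2,\,2d/k\}.
\]
On quasiuniform meshes with $\veps=h^2$ and $k\ge2$ the exponent of $n$ is therefore arbitrarily close to $\max\{1,4/k\}$, and we show that no algorithm achieves a smaller one. Quadratic work cannot be avoided in the class $C^{1,1}$, whereas almost linear work suffices in $C^{3,1}$. The same upper bound holds for the $c$-transform, and hence for testing the optimality conditions up to~$\veps$.

Sparsity does not explain this result. Already for a polynomial cost in the plane an active set can contain $n^{3/2}$ pairs. We prove instead that the active set of any feasible pair of multipliers is described, up to a small change of the tolerance, by the paths of a directed network of almost linear size. To construct it we cover the active set by product sets and refine their two factors in turn. The factors become thin and curved. The Yomdin--Gromov lemma provides coordinates in which each product set again looks like a transport problem on a cube. In these coordinates we merge atoms that play the same role, which keeps the total size from growing. Two refinement steps reduce both diameters by a factor $\theta$ and the tolerance by $\theta^4$, and this is where four derivatives enter.

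Multilevel methods based on sparse subproblems are developed in \cite{OR15,Sch16,BH17} and more recently in~\cite{SZDD26,XDLZ26}. For general smooth costs at tolerance $h^2$, the best earlier worst-case bound known to us is $n^{2+o(1)}$. It follows by applying the minimum cost flow algorithms of~\cite{CKL22,BCK23} to the full program. Better bounds are available for special costs. For $|x-y|^2$ on Cartesian grids, the splitting of~\cite{ABGV18} yields exact solutions in time $n^{1+1/d+o(1)}$, cf.~\cite{JP26}. Relative approximations, with polynomial dependence on the inverse accuracy, are computed in~\cite{FL23} for the Euclidean distance and in~\cite{LR21} for planar matchings with quadratic cost.

Several ingredients come from earlier work. The shape of the network is inspired by fast Radon transforms~\cite{Bra98} and butterfly algorithms~\cite{CDY09}. Product sets are used to accelerate flow computations in~\cite{CCCK24}. Our counting arguments rely on Minty's change of variables, which is applied to transport plans in~\cite{MPW12}. The merging of atoms adapts the hierarchies of Macbeath regions from~\cite{AFM17}. The outer iteration is related to cost scaling~\cite{GT89} and to the boosting of approximate dual solutions~\cite{Zuz23}, and it calls the solver of~\cite{BCK23}. Our constants are large, and we make no claim about practical performance.

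The article is organized as follows. Section~\ref{sec_ot} fixes the setting and states the main result. Section~\ref{sec_err} treats the approximation of the marginals and of the cost function. The network is constructed in Section~\ref{sec_net} and used in an active set strategy in Section~\ref{sec_alg}. Section~\ref{sec_low} contains the lower bound.

\section{Discretized Optimal Transport}\label{sec_ot}
In this section we formulate the problem and the complexity bound, and we show why active sets cannot simply be listed.

\subsection{Formulation and optimality conditions}
Let $X=Y=[0,1]^d$. For nonnegative measures $\mu,\nu$ of equal mass, $\OT(\mu,\nu)$ denotes the minimum of $\iint c\,d\pi$ over all {\em transport plans}, i.e., measures $\pi\ge0$ with marginals $\mu$ and $\nu$. Let $\cN_X\subset X$ and $\cN_Y\subset Y$ be arbitrary sets of $M$ and $N$ atoms, let $n=M+N$, and let $\mu_h,\nu_h$ be probability measures on these sets. Multipliers $\phi:\cN_X\to\R$ and $\psi:\cN_Y\to\R$ define the {\em reduced cost}
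\[
s(x,y)=c(x,y)-\phi(x)-\psi(y).
\]
They are {\em feasible} if $s\ge0$ on $\cN_X\times\cN_Y$. In this case every plan $\pi_h$ satisfies
\[
0\le \dual{\pi_h}{c}-\OT(\mu_h,\nu_h)\le \dual{\pi_h}{c}-\dual{\mu_h}{\phi}-\dual{\nu_h}{\psi}=\dual{\pi_h}{s}.
\]
The right-hand side is the {\em duality gap}. The {\em active set} with tolerance $\tau$ is $\{s\le\tau\}$, and the {\em $c$-transform} of $\psi$ is $\psi^c(x)=\min_{y\in\cN_Y}(c(x,y)-\psi(y))$.

\subsection{Complexity}
For $k>0$ write $k=m+\beta$ with an integer $m\ge0$ and $0<\beta\le1$, and let $\cC^k$ be the unit ball of $C^{m,\beta}(X\times Y)$. Thus $k=2$ corresponds to $C^{1,1}$ and $k=4$ to $C^{3,1}$.

We use the real random access model that is customary in computational geometry. An {\em operation} is a memory access, an arithmetic operation, a comparison, an evaluation of $c$ at a point of $X\times Y$, or the computation of the real roots of a univariate polynomial of bounded degree. By quantifier elimination, any fixed semialgebraic map can then be evaluated in $\cO(1)$ operations. Plans are stored as lists of their nonzero entries.

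\begin{theorem}\label{thm_main}
Fix $d\ge1$, $k>0$ and $\a>0$, and set $\gamma=\max\{d/2,2d/k\}$. There are a constant $C$ and deterministic algorithms that perform the following tasks in at most $C(n+\veps^{-\gamma})^{1+\a}$ operations, for every $c\in\cC^k$, all sets of atoms, and every $\veps\in(0,1)$.
\begin{enumerate}
\item[(i)] Given $\mu_h$ and $\nu_h$, compute a transport plan and feasible multipliers with duality gap at most $\veps$.
\item[(ii)] Given $\psi$, compute $\phi$ with $\psi^c-\veps\le\phi\le\psi^c$ on $\cN_X$.
\end{enumerate}
\end{theorem}

The marginal constraints and all $MN$ dual constraints in (i) hold exactly. The proof is completed in Section~\ref{sec_alg}.

Below, $C$ denotes constants that depend only on $d$ and $k$, and further dependencies are indicated by subscripts. We write $|\cdot|$ for Euclidean and spectral norms. Diameters of sets of atoms refer to the maximum norm $|\cdot|_\infty$. Second differences are denoted by
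\[
\Delta_vV(t)=V(t+v)+V(t-v)-2V(t).
\]

\subsection{Failure of sparsity}
A {\em block} is a nonempty set $A\times B\subset\cN_X\times\cN_Y$, and its {\em size} is $\#A+\#B$. In general, neither a list of pairs nor a single layer of blocks describes an active set efficiently.

\begin{example}\label{ex_radon}
Let $d=2$ and $c(x,y)=(x_2-y_2-x_1y_1)^2$. Consider uniform grids of spacing $h$ and $\phi=\psi=0$. Every choice of $x_1,y_1,y_2\le1/2$ can be completed to a pair with $s\le h^2$, so there are at least $h^{-3}/8\sim n^{3/2}$ such pairs.

Suppose that $s\le\Gamma h^2$ on $A\times B$. Let $a$ and $b$ be the lengths of the ranges of $x_1$ in $A$ and of $y_1$ in $B$. A mixed difference of $x_2-y_2-x_1y_1$ shows that $ab\le4\Gamma^{1/2}h$. Moreover, $\#A\le C_\Gamma(1+a/h)$ and $\#B\le C_\Gamma(1+b/h)$. Hence $\#A\,\#B\le C_\Gamma h^{-1/2}(\#A+\#B)$. Any covering of $\{s\le h^2\}$ by such blocks thus has total size at least $n^{5/4}/C_\Gamma$.
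\end{example}

\section{Error analysis}\label{sec_err}
We first justify the tolerance $\veps\sim h^2$. Consider triangulations of $X$ and $Y$ with maximal mesh-size $h\le1$, nodal basis functions $\varphi_z$, and nodal interpolation operators $\cI_h$. As in~\cite{BH17}, set $\mu_h=\sum_z\dual{\mu}{\varphi_z}\d_z$, and define $\nu_h$ likewise. The following estimate is not needed for Theorem~\ref{thm_main}.

\begin{proposition}\label{prop_err}
If $c\in\cC^2$ and the probability measures $\mu,\nu$ have densities bounded by $F$, then $|\OT(\mu,\nu)-\OT(\mu_h,\nu_h)|\le CFh^2$.
\end{proposition}

\begin{proof}
(i) We argue as in~\cite{BH17}. If $\pi$ is optimal, the numbers $\dual{\pi}{\varphi_x\otimes\varphi_y}$ form a plan for $\mu_h,\nu_h$. Its cost is the $\pi$-integral of the interpolant of $c$, and so exceeds $\OT(\mu,\nu)$ by at most $Ch^2$.

(ii) Let $\phi,\psi$ be optimal multipliers on $X$ and $Y$ that are $c$-transforms of each other, cf.~\cite{Vil09}. Their nodal values are feasible, whence
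\[
\OT(\mu_h,\nu_h)\ge\OT(\mu,\nu)-F\|\phi-\cI_h\phi\|_{L^1}-F\|\psi-\cI_h\psi\|_{L^1}.
\]
The function $V=C|x|^2-\phi$ is a supremum of affine functions with bounded slopes. It thus extends to a convex $C$-Lipschitz function on $\R^d$. The ball of radius $h$ lies in the convex hull of the vectors $\pm dhe_i$. Subtracting a supporting affine function at $x$ therefore gives
\[
0\le\cI_hV(x)-V(x)\le\sum_{i=1}^d\Delta_{dhe_i}V(x).
\]
The integral of the $i$-th term over $x_i\in[0,1]$ reduces to integrals of first differences over two intervals of length $dh$, and is at most $Ch^2$. Hence $\|\phi-\cI_h\phi\|_{L^1}\le Ch^2$, and the same holds for $\psi$.
\end{proof}

\begin{remark}
In~\cite[Prop.~3.1]{BH17} the estimate is stated for arbitrary marginals, but some assumption is required. For $d=1$, a uniform mesh, $c=-xy$, $\mu=\d_{h/2}$ and $\nu=(\d_0+\d_1)/2$, the two optimal costs are $-h/4$ and $-h/2$.
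\end{remark}

Next we replace the cost function by a spline. This reduces all smoothness classes to a single one and makes derivatives available.

\begin{proposition}\label{prop_spline}
Let $c\in\cC^k$ with $k\le4$, and let $1/\rho\ge3$ be an integer. There is $\tilde c\in C^4(X\times Y)$ with $|c-\tilde c|\le C\rho^k$ and $\|\tilde c\|_{C^4}\le C\rho^{k-4}$. Its value and derivatives at a point can be computed in $\cO(1)$ operations.
\end{proposition}

\begin{proof}
Let $(\chi_z)$, $z\in\rho\mathbb{Z}^{2d}$, be the partition of unity by tensor product quintic B-splines. Let $q_z$ be the tensor product cubic interpolant of $c$ on a $4\times\dots\times4$ array of adjacent grid points in $X\times Y$ closest to $z$. The map $c\mapsto\tilde c=\sum_z\chi_zq_z$ is linear and local, and it reproduces cubic polynomials. Let $T$ be the Taylor polynomial of $c$ of degree $m\le3$ at a point $\zeta$. Then $|c-T|\le C\rho^k$ at all grid points that influence $\tilde c$ near $\zeta$. The derivatives of $\tilde c-T$ of order $j\le4$ at $\zeta$ are therefore bounded by $C\rho^{k-j}$.
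\end{proof}

To prove Theorem~\ref{thm_main} we may assume $k\le4$. Choose $\rho\sim\veps^{1/k}$ so that $|c-\tilde c|\le\veps/4$. It suffices to perform the tasks for $\tilde c$ with tolerance $\veps/2$ and to subtract $\veps/4$ from $\phi$. After division of $\tilde c$ by $C\rho^{k-4}$, the tolerance is comparable to $\rho^4$, and $(\rho^4)^{-d/2}\sim\veps^{-2d/k}$. It thus remains to prove the theorem with $\gamma=d/2$ under the following assumption, which is made throughout Sections~\ref{sec_net} and~\ref{sec_alg}.
\begin{itemize}
\item[(A)] The function $c$ and its partial derivatives up to order four are continuous, bounded by $1$ in modulus, and computable in $\cO(1)$ operations.
\end{itemize}

\section{Compression of Active Sets}\label{sec_net}
In this section we fix feasible multipliers with $0\le s\le4$ and construct a network that represents $\{s\le\tau\}$. No regularity of the multipliers is used.

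We need the following elementary {\em selection of a basis}. From a finite set in $\R^D$ one can select, in linear time, independent vectors $v_1,\dots,v_m$ such that every element equals $\sum_i\beta_iv_i$ with $|\beta_i|\le2^D$. Indeed, choose $v_i$ at maximal distance from the span of its predecessors, until that distance is zero. Comparing components in the $i$-th Gram--Schmidt direction gives $|\beta_i|\le1+\sum_{j>i}|\beta_j|$.

\subsection{Adapted coordinates}
We use the lemma of Yomdin and Gromov~\cite{Yom87,Gro87} in the uniform version of Pila and Wilkie~\cite{PW06}; see also \cite[Thm.~2.1.3]{CPW20}.

\begin{lemma}[Yomdin--Gromov]\label{lem_yg}
Let $(S_a)$ be a semialgebraic family of nonempty subsets of a fixed bounded cube, each of dimension at most $d$. There are a number $L$ and $C^2$ maps $\Xi_{a,1},\dots,\Xi_{a,L}:(0,1)^d\to S_a$ whose ranges cover $S_a$ and whose first and second derivatives are bounded independently of $a$. The maps $(a,t)\mapsto\Xi_{a,i}(t)$ are semialgebraic.
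\end{lemma}

The cited statements concern subsets of the open unit cube of one given dimension. The above form follows by scaling, splitting the family according to dimension, and adding dummy variables. The derivatives of the maps are semialgebraic, and by semialgebraic choice the maps have semialgebraic right inverses on their ranges. For a fixed family, all of these can be evaluated in $\cO(1)$ operations.

On a thin block the derivatives of $c$ may be much larger than the values of $s$. The next lemma removes this discrepancy.

\begin{lemma}\label{lem_chart}
Let $A\times B$ be a block with $s\le\lambda$ and $\diam A\le r$, where $0<r\le1$ and $r^4\le\lambda$. In $C(\#A+\#B)$ operations one can divide $A$ into at most $C$ parts and find for each part coordinates $t_x\in(0,1)^d$, numbers $w_x$, and functions $f_y\in C^2((0,1)^d)$ such that
\begin{gather}
s(x,y)=C_1\lambda\big(f_y(t_x)-w_x\big),\qquad |\nabla f_y|\le1,\qquad |D^2f_y|\le1, \label{eq_chart}\\
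|x-x'|_\infty\le C_1r\,|t_x-t_{x'}|_\infty \label{eq_lip}
\end{gather}
for all $x,x'$ in the part and all $y\in B$. Here $C_1\ge1$ depends only on $d$, and $\nabla f_y(t)$ can be evaluated in $\cO(1)$ operations.
\end{lemma}

\begin{proof}
Choose a cube $x_0+r[0,1]^d\subset X$ containing $A$, and fix $y_0\in B$. For $y\in B$ and $\xi\in[0,1]^d$ set
\[
g_y(\xi)=\lambda^{-1}\big(c(x_0+r\xi,y)-c(x_0+r\xi,y_0)-\psi(y)+\psi(y_0)\big).
\]
At the points $\xi_x=(x-x_0)/r$, $x\in A$, we have
\[
g_y(\xi_x)=\lambda^{-1}\big(s(x,y)-s(x,y_0)\big)\in[-1,1].
\]
The fourth derivatives of $g_y$ are bounded by $2r^4/\lambda\le2$. Hence $g_y=P_y+R_y$, where $P_y$ is the cubic Taylor polynomial at $0$ and $\|R_y\|_{C^2}\le C$. In particular, $|P_y(\xi_x)|\le C_0$ with a constant $C_0$ that depends only on $d$.

Let $D$ be the dimension of the space of cubic polynomials. Select a basis from $\{P_y:y\in B\}$ and pad it with zeros. This gives polynomials $Q_1,\dots,Q_D$ with $P_y=\sum_i\beta_{y,i}Q_i$ and $|\beta_{y,i}|\le2^D$. The set
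\[
S=\big\{(\xi,Q_1(\xi),\dots,Q_D(\xi)):\ \xi\in[0,1]^d,\ |Q_i(\xi)|\le C_0\text{ for all }i\big\}
\]
contains a point above every $\xi_x$. It has dimension at most $d$ and lies in a fixed cube. It belongs to one fixed semialgebraic family, whose parameters are the possibly very large coefficients of the $Q_i$.

Apply Lemma~\ref{lem_yg}. Assign each $x\in A$ to one map $\Xi$ whose range contains the point above $\xi_x$, and let $t_x$ be a preimage of that point. Since $\Xi$ takes values in $S$, it has the form $(\xi,Q_1\circ\xi,\dots,Q_D\circ\xi)$ with a map $\xi:(0,1)^d\to[0,1]^d$. Thus $\xi$ and all $Q_i\circ\xi$ have first and second derivatives bounded by $C$. The same is then true of
\[
g_y\circ\xi=\sum_i\beta_{y,i}\,Q_i\circ\xi+R_y\circ\xi.
\]
For sufficiently large $C_1$ the assertions hold with $f_y=C_1^{-1}g_y\circ\xi$ and $w_x=-s(x,y_0)/(C_1\lambda)$.
\end{proof}

\subsection{Merging of atoms}
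In these coordinates, most atoms can be identified with others at the price of a bounded factor in the reduced cost. The underlying fact is a variant of the covering by Macbeath regions, cf.~\cite[Lemmas~2.3 and~2.6]{AFM17}. We include a proof of the version that we need.

\begin{lemma}\label{lem_mac}
Let $U:\R^d\to\R$ be convex and $R$-Lipschitz, and let $0<\d\le1$. Then $[-R,R]^d$ can be covered by at most $C_R\d^{-d/2}$ sets such that
\begin{equation}\label{eq_harnack}
g(t')\le3g(t)+3\d
\end{equation}
whenever $t,t'$ lie in the same set and $g=U-a$ with an affine function $a\le U$.
\end{lemma}

\begin{proof}
Let $V=U+|\cdot|^2/2$ and $E(t)=\{v:\Delta_vV(t)\le\d\}$. This is a symmetric convex body contained in the unit ball.

(i) Let $g\ge0$ differ from $U$ or from $V$ by an affine function. We show that \eqref{eq_harnack} holds on every set $t_0+\frac12E(t_0)$. If $b_0$ is a supporting affine function of $g$ at $t_0$, then $0\le g-b_0\le\d$ on $t_0+E(t_0)$. On this set the affine function $b=b_0+\d$ thus satisfies $0\le g\le b\le g+\d$. By symmetry, $b(t_0)/2\le b\le3b(t_0)/2$ on $t_0+\frac12E(t_0)$, and \eqref{eq_harnack} follows.

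(ii) Let $t_i\in[-R,R]^d$ and $E_i=E(t_i)$ be such that the sets $t_i+E_i/60$ are disjoint. We bound their number. With the convex conjugate $V^*$ set $\sigma(t,p)=V(t)+V^*(p)-p\cdot t\ge0$, and note that
\begin{equation}\label{eq_sigma}
\sigma(t,p')+\sigma(t',p)=\sigma(t,p)+\sigma(t',p')+(p-p')\cdot(t-t').
\end{equation}
Let $D_i=\{p:\sigma(t_i,p)\le\d\}$. The disjoint sets $(t_i+E_i/60)\times D_i$ lie in
\[
\Sigma=\{(t,p):|t|_\infty\le R+1,\ \sigma(t,p)\le3\d\},
\]
and $|p|\le C_R$ on $\Sigma$. By \eqref{eq_sigma}, two points of $\Sigma$ with $t+p=t'+p'$ satisfy $|t-t'|^2\le6\d$. Fubini's theorem gives $\vol\Sigma\le C_R\d^{d/2}$.

Let $p_0\in\partial V(t_i)$, and let $v$ be a boundary point of $E_i$. Replacing $v$ by $-v$ if necessary, we have $\sigma(t_i+v,p_0)\ge\d/2$. For $p_1\in\partial V(t_i+v)$, identity \eqref{eq_sigma} shows that $q=(p_1-p_0)\cdot v\ge\d/2+\sigma(t_i,p_1)$. By convexity, $p=p_0+\frac{\d}{2q}(p_1-p_0)$ belongs to $D_i$, and $(p-p_0)\cdot v=\d/2$. Hence $D_i-D_i$ contains $\frac\d2E_i^\circ$, where $E_i^\circ$ is the polar body.

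John's theorem implies $\vol E_i\,\vol E_i^\circ\ge1/C$, and the Rogers--Shephard inequality gives $\vol(D_i-D_i)\le C\vol D_i$. Thus $\vol E_i\,\vol D_i\ge\d^d/C$, and there are at most $C_R\d^{-d/2}$ points $t_i$.

(iii) Choose a maximal family as in (ii). We show that the sets $t_i+\frac12E_i$ cover the cube. For $t\in[-R,R]^d$ there are $i$, $v\in E_i$ and $v'\in E(t)$ with $w=t-t_i=(v-v')/60$. Let $g=\sigma(\cdot,p_0)$ with $p_0\in\partial V(t_i)$. Then $g\le\d$ on $t_i+E_i$. This set meets $t+\frac12E(t)$, so by (i) we have $g\le6\d$ on the latter. For $\kappa=\pm14$ the point $t_i+\kappa w$ is the midpoint of
\[
t_i+\tfrac{2\kappa-1}{60}\,v\in t_i+E_i\qquad\text{and}\qquad t-\tfrac{2\kappa-1}{60}\,v'\in t+\tfrac12E(t).
\]
Hence $\Delta_{14w}V(t_i)\le7\d$. Convexity yields $\Delta_{2w}V(t_i)\le\d$, i.e., $w\in\frac12E_i$.
\end{proof}

Applying the lemma repeatedly with a fixed $\d$ leads to a fast algorithm.

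\begin{proposition}\label{prop_merge}
Let $\a>0$ and $0<\eta\le1$. Let $t_x\in(0,1)^d$ and $w_x\in\R$ be given for $x$ in a finite set $A$. In $C_\a\#A\log(2/\eta)$ operations one can divide $A$ into at most $C_\a\eta^{-d/2-\a}$ classes with the following property. If $f\in C^2((0,1)^d)$ satisfies $|D^2f|\le1$, and $g(x)=f(t_x)-w_x$ lies in $[0,1]$ for all $x\in A$, then
\[
g(x')\le\max\{4g(x),\eta\}
\]
for all $x,x'$ in the same class.
\end{proposition}

\begin{proof}
Set $u_x=|t_x|^2/2-w_x$. For $Z\subset A$ let $\cL(Z,\lambda)$ be the set of functions $\ell(x)=u_x-a(t_x)$, with $a$ affine, that satisfy $0\le\ell\le\lambda$ on $Z$. Fix $\d\le1/64$.

(i) We show that $C_\d\#Z$ operations suffice to divide $Z$ into at most $C\d^{-d/2}\log(1/\d)$ classes on which
\begin{equation}\label{eq_onestep}
\max\ell\le3\min\ell+8\d\lambda\qquad\text{for all }\ell\in\cL(Z,\lambda).
\end{equation}
By scaling let $\lambda=1$. Select a basis from the differences $t_x-t_{x_0}$ for some $x_0\in Z$. After an affine change of coordinates, all $t_x$ lie in $[-2^d,2^d]^m\times\{0\}$, and $0,e_1,\dots,e_m$ are the coordinates of $m+1$ elements of $Z$. Subtract an affine function from $u$ so that $u$ vanishes at these elements. Every $\ell\in\cL(Z,1)$ is then given by a function $a$ with $|a(0)|\le1$ and $|\nabla a|_\infty\le1$. We may assume $|u|\le R=2+d2^d$ on $Z$, since otherwise $\cL(Z,1)$ is empty and one class suffices.

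Sort the points $(t_x,u_x)$ into a grid of spacing $\d/(d+1)$, and let $Z_0$ contain one representative of each occupied cell. Then $\#Z_0\le C_\d$, and passing to a representative changes $\ell$ by at most $\d$. Let $\cH$ be the set of affine functions with $|\nabla a|_\infty\le1$ and $a(t_x)\le u_x$ on $Z_0$. We compute a smallest partition of $Z_0$ into classes on which
\begin{equation}\label{eq_rep}
u_{x'}-a(t_{x'})\le3\big(u_x-a(t_x)\big)+4\d\qquad\text{for all }a\in\cH.
\end{equation}
Testing one pair $x,x'$ is a linear program of bounded size, so exhaustive search takes $C_\d$ operations. The induced partition of $Z$ satisfies \eqref{eq_onestep}.

To bound the number of classes let $U=\sup_{a\in\cH}a$. This function is convex and $R$-Lipschitz, and $b_x=u_x-U(t_x)\in[0,2R]$ on $Z_0$. Group the elements of $Z_0$ by a set from Lemma~\ref{lem_mac} that contains $t_x$, and by the interval $[0,\d]$, $(\d,2\d]$, $(2\d,4\d],\dots$ that contains $b_x$. There are at most $C\d^{-d/2}\log(1/\d)$ groups. They satisfy \eqref{eq_rep} because $u_x-a(t_x)=b_x+(U-a)(t_x)$.

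(ii) Choose $\d$, depending on $d$ and $\a$, so that the number of classes in (i) is at most $(32\d)^{-d/2-\a}$. Let $\lambda_i=(d+1)(32\d)^i$. Starting from $A$, apply (i) with $\lambda=\lambda_0,\lambda_1,\dots$ to all current classes. If $\ell\in\cL(A,d+1)$, then after $i$ rounds every class satisfies
\[
\max\ell\le4\min\ell\qquad\text{or}\qquad\max\ell\le\lambda_i.
\]
Indeed, the first alternative passes to subsets. In the second case \eqref{eq_onestep} applies, and its right-hand side is at most $\max\{4\min\ell,\lambda_{i+1}\}$. We stop at the first $i$ with $\lambda_i\le\eta$. There are then at most $(\lambda_0/\lambda_i)^{d/2+\a}\le C_\a\eta^{-d/2-\a}$ classes.

(iii) Given $f$ and $x$, let $P(t)=f(t_x)+\nabla f(t_x)\cdot(t-t_x)+|t-t_x|^2/2$. We have $0\le P-f\le d$, so $\ell(z)=P(t_z)-w_z$ belongs to $\cL(A,d+1)$. Moreover, $g\le\ell$ and $g(x)=\ell(x)$. For $x'$ in the class of $x$ we conclude that $g(x')\le\ell(x')\le\max\{4g(x),\eta\}$.
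\end{proof}

\subsection{Refinement of blocks}
We now reduce the tolerance in a block by a factor $\theta^2$. It is essential that only $\cO(\theta^{-d})$ blocks result, however degenerate $c$ is. We abbreviate $s_\tau=\max\{s,\tau\}$.

\begin{proposition}\label{prop_refine}
Let $A\times B$, $r$ and $\lambda$ be as in Lemma~\ref{lem_chart}, and let $\a>0$, $0<\theta<1$ and $0<\tau\le\lambda$. In $C_{\a,\theta}(\#A+\#B)\log(2\lambda/\tau)$ operations one can compute a map $x\mapsto x^*$ from $A$ onto a subset $A^*$, and at most $C_2\theta^{-d}$ blocks $A'\times B'\subset A^*\times B$, such that:
\begin{enumerate}
\item[(a)] $\#A^*\le C_\a(\lambda/\tau)^{d/2+\a}$;
\item[(b)] $\frac14s_\tau(x,y)\le s_\tau(x^*,y)\le4s_\tau(x,y)$ for all $(x,y)\in A\times B$;
\item[(c)] each new block satisfies $\diam A'\le\theta r$ and $s\le\theta^2\lambda$;
\item[(d)] every pair in $A^*\times B$ with $s\le\theta^2\lambda/9$ lies in a new block.
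\end{enumerate}
The constant $C_2\ge1$ depends only on $d$.
\end{proposition}

\begin{proof}
We treat each of the boundedly many parts from Lemma~\ref{lem_chart} separately.

(i) Apply Proposition~\ref{prop_merge} with $\eta=\tau/(C_1\lambda)$, and let $x^*$ be a fixed representative of the class of $x$. By \eqref{eq_chart} this gives (a) and (b).

(ii) Set $\omega=\theta^2\lambda/9$ and $\kappa=1/\lceil5dC_1/\theta\rceil$. Divide $(0,1)^d$ into cubes $T$ and $\R^d$ into cubes $P$, all of side length $\kappa$. With the centre $t_T$ of $T$ define
\[
A_T=\{x\in A^*:t_x\in T\},\qquad B_{T,P}=\{y\in B:\nabla f_y(t_T)\in P\}.
\]
The products $A_T\times B_{T,P}$ cover $A^*\times B$, and at most $C_\theta$ of them are nonempty. For $y,y'\in B_{T,P}$ we have $|\nabla f_y-\nabla f_{y'}|\le2\sqrt d\,\kappa$ on $T$. Within one product it follows that
\begin{equation}\label{eq_cross}
|s(x,y)+s(x',y')-s(x,y')-s(x',y)|\le2d\kappa^2C_1\lambda\le\omega.
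\end{equation}

In each nonempty product choose any $y_0$, a minimizer $x_1$ of $s(\cdot,y_0)$, and a minimizer $y_1$ of $s(x_1,\cdot)$. By \eqref{eq_cross}, every pair $(x,y)$ of the product satisfies
\[
s(x_1,y_1)\le s(x_1,y)\le s(x,y)+\omega.
\]
Discard the product if $s(x_1,y_1)>2\omega$. Otherwise define a new block by
\[
A'=\{x\in A_T:s(x,y_1)\le4\omega\},\qquad B'=\{y\in B_{T,P}:s(x_1,y)\le4\omega\}.
\]
From \eqref{eq_cross} and $s\ge0$ we obtain $s\le9\omega$ on $A'\times B'$, and \eqref{eq_lip} gives $\diam A'\le C_1r\kappa\le\theta r$. This is (c). If $s(x,y)\le\omega$, then the product containing $(x,y)$ is kept, and \eqref{eq_cross} yields $s(x,y_1)+s(x_1,y)\le4\omega$. This is (d).

(iii) It remains to count the kept products. With each of them associate $t=t_{x_1}\in T$ and $p=\nabla f_{y_1}(t)$, and note that $p$ lies within distance $\sqrt d\,\kappa$ of $P$. For two kept products, \eqref{eq_chart} and Taylor's formula give
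\[
0\le\frac{s(x_1',y_1)+s(x_1,y_1')}{C_1\lambda}\le2\theta^2-(p-p')\cdot(t-t')+|t-t'|^2.
\]
In terms of $z=2t-p$ this implies
\[
|t-t'|^2\le(z-z')\cdot(t-t')+2\theta^2.
\]
If $|z-z'|\le\theta$, then $|t-t'|\le2\theta$ and $|p-p'|\le5\theta$. Since $\theta\le C\kappa$, a ball of diameter $\theta$ contains the points $z$ of at most $C$ kept products. All points $z$ lie in a bounded set, which is covered by $C\theta^{-d}$ such balls.
\end{proof}

\subsection{The network}
Proposition~\ref{prop_refine} also holds with the roles of $X$ and $Y$ exchanged. Alternating between the two versions gives the main structural result.

\begin{theorem}\label{thm_net}
Assume \textup{(A)} and $0\le s\le4$, and let $0<\a\le1$ and $0<\tau\le4$. In at most $C_\a(n+\tau^{-d/2})\tau^{-\a}$ operations one can construct a directed acyclic graph $G_\tau$, with an input vertex for each $x\in\cN_X$ and an output vertex for each $y\in\cN_Y$, such that
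\[
s(x,y)\le\tau\ \implies\ G_\tau\text{ has a path from $x$ to $y$}\ \implies\ s(x,y)\le C_\a\tau^{1-\a}.
\]
The numbers of vertices and arcs obey the same bound as the work, and all paths have at most $C_\a\log(8/\tau)$ arcs.
\end{theorem}

\begin{proof}
Fix $\theta\le1/6$ with $\max\{16,C_2\}\le\theta^{-2\a}$, and set $\lambda_j=\theta^{2j-2}$. Let $J$ be the largest integer with $9\cdot4^J\tau\le\lambda_J$. Since $\lambda_0\ge36$, we have $J\ge0$. Moreover, $J\le C_\a\log(8/\tau)$ and
\begin{equation}\label{eq_J}
\lambda_J\le36\,\theta^{-2}4^J\tau,\qquad \max\{16,C_2\}^J\le\theta^{-2\a J}\le C_\a\tau^{-\a}.
\end{equation}

(i) {\em Tree of blocks.} We construct a tree with root $\cN_X\times\cN_Y$ whose blocks on level $j\le J$ satisfy
\[
s\le\lambda_j,\qquad\diam A\le\theta^{\lceil j/2\rceil},\qquad\diam B\le\theta^{\lfloor j/2\rfloor}.
\]
For $j<J$ the children of a block are given by Proposition~\ref{prop_refine}, applied to $A$ if $j$ is even and to $B$ if $j$ is odd. In both cases we can take $r=\theta^{\lfloor j/2\rfloor}$, and then $r^4\le\theta^{2j-2}=\lambda_j$ as required. By (c) the children satisfy the conditions of level $j+1$.

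(ii) {\em Graph.} For every block $\beta=A\times B$ of the tree introduce vertices $x_\beta$, $x\in A$, and $y_\beta$, $y\in B$. The vertices of the root are the inputs and outputs. Let the map $*$ be the identity on the factor of $\beta$ that is not refined. For every child $\beta'=A'\times B'$ add the arcs
\[
x_\beta\to(x^*)_{\beta'}\quad\text{if }x^*\in A',\qquad\quad (y^*)_{\beta'}\to y_\beta\quad\text{if }y^*\in B'.
\]
For every block on level $J$ add a vertex $o_\beta$ and all arcs $x_\beta\to o_\beta\to y_\beta$. A path from an input to an output descends along one branch of the tree to level $J$ and returns along the same branch. It has $2J+2$ arcs.

(iii) {\em Implications.} Let $s(x,y)\le\tau$. Suppose that the pair has been followed to a pair with $s_\tau\le4^j\tau$ in a block of level $j<J$. By (b), its image under $*$ satisfies $s_\tau\le4^{j+1}\tau\le\lambda_{j+1}/9$. By (d), this image lies in a child. We therefore reach level $J$ and obtain a path.

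Conversely, a path from $x$ to $y$ leads to a pair on level $J$, for which $s_\tau\le\lambda_J$. Applying (b) $J$ times and using \eqref{eq_J} gives $s(x,y)\le4^J\lambda_J\le C_\a\tau^{1-\a}$.

(iv) {\em Work.} The blocks on levels $0$ and $1$ have total size at most $C_\a n$. On level $j\ge2$ there are at most $C_2^j\theta^{-dj}\le C_\a\tau^{-\a}\lambda_j^{-d/2}$ blocks. Each factor of such a block was merged in one of the two preceding steps. By (a), the block has size at most $C_\a(\lambda_j/\tau)^{d/2+\a}$. Since $\lambda_j\le1$, the total size on level $j$ is at most $C_\a\tau^{-d/2-2\a}$.

A block has at most $C_\a$ children, and the work spent on it is at most $C_\a\log(8/\tau)$ times its size. Summing over the levels gives the bound $C_\a(n+\tau^{-d/2})\tau^{-3\a}$. Replacing $\a$ by $\a/3$ completes the proof.
\end{proof}

\section{Active Set Strategy}\label{sec_alg}
We activate pairs for all dyadic tolerances at once and charge each pair its tolerance. Fix $0<\a\le1/2$, and let $\tau\le1/2$ be a power of two. Given multipliers with $0\le s\le4$, take the disjoint union of the graphs $G_{\tau'}$ for $\tau'=\tau,2\tau,\dots,4$. Add a source for each $x\in\cN_X$, joined to its input vertex in $G_{\tau'}$ by an arc of length $\tau'$. Add a sink for each $y\in\cN_Y$, with arcs coming from its output vertices. All arcs not leaving a source have length zero. By Theorem~\ref{thm_net}, distances in the resulting network $G$ satisfy
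\begin{equation}\label{eq_dist}
\Gamma^{-1}s(x,y)\le\dist_G(x,y)\le2s(x,y)+\tau,\qquad\Gamma=C_\a\tau^{-\a}\ge1.
\end{equation}

To obtain integral data, round the weights down to multiples of $1/\lceil n/\tau\rceil$ and reduce the larger total mass to the smaller one. This gives measures $\mu'\le\mu_h$ and $\nu'\le\nu_h$ with a common mass in $[1-\tau,1]$. The {\em reduced problem} is to find a flow of minimal cost $W$ in $G$ with supplies $\mu'$ and demands $\nu'$. Decomposing an optimal flow into paths gives a plan $\pi'$ for $\mu',\nu'$ with $\dual{\pi'}{\dist_G}\le W$. Linear programming duality provides $u,v$ with
\begin{equation}\label{eq_uv}
u(x)+v(y)\le\dist_G(x,y),\qquad\dual{\mu'}{u}+\dual{\nu'}{v}=W.
\end{equation}

To compute these objects we use \cite[Thm.~1.1]{BCK23}. It states that a minimum cost flow in a graph with $m$ arcs, integral demands and capacities bounded by $K_1$, and integral costs bounded by $K_2$ in modulus, can be found deterministically in time $m^{1+o(1)}\log K_1\log K_2$. After scaling, our data are integers of size $\cO(n/\tau)$, and the total supply serves as capacity. The path decomposition takes $C_\a m\log(1/\tau)$ operations, since $G$ is acyclic with logarithmic depth and each extracted path exhausts an arc.

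For $-u$ and $v$ we take the distances from a new root, joined to all vertices at length zero, in the residual network of the uncapacitated problem. They are found by a second call of the solver, which sends one unit from the root to every vertex. The residual network has no negative cycles, so an optimal flow uses only arcs on shortest paths. A search through its support gives the distances.

\begin{algorithm}[Compressed active set strategy]\label{alg}
Set $\phi=-1$ and $\psi=0$.
\begin{enumerate}
\item[(1)] Construct the network $G$ for the current reduced cost $s$.
\item[(2)] Solve the reduced problem to obtain $W$, $\pi'$, $u$ and $v$.
\item[(3)] If $W\le2\tau$, couple $\mu_h-\mu'$ and $\nu_h-\nu'$ by the north-west corner rule, add $\pi'$ to obtain $\pi_h$, and return $\pi_h,\phi,\psi$.
\item[(4)] Otherwise set $\phi\leftarrow\phi+(u-\tau)/2$ and $\psi\leftarrow\psi+v/2$.
\item[(5)] Add opposite constants to $\phi$ and $\psi$ so that $\max\psi=0$. Set $\phi\leftarrow\max\{\phi,-1\}$ and $\psi\leftarrow\max\{\psi,-2\}$, and go to~(1).
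\end{enumerate}
\end{algorithm}

The iteration converges linearly, and feasibility never has to be tested.

\begin{proposition}\label{prop_alg}
Under assumption \textup{(A)}, we have $0\le s\le4$ whenever Step~(1) is reached. Algorithm~\ref{alg} stops after at most $2+4\Gamma\log(4/\tau)$ iterations and returns a transport plan with duality gap at most $6\Gamma\tau$.
\end{proposition}

\begin{proof}
(i) Initially $0\le s\le2$. By \eqref{eq_dist} and \eqref{eq_uv} we have $(u+v-\tau)/2\le s$, so Step~(4) preserves feasibility. After the shift in Step~(5) we have $\psi\le0$ and, by feasibility, $\phi\le1$. Since $c\ge-1$, both truncations preserve feasibility. They also ensure $s\le4$.

(ii) Let $e=\OT(\mu',\nu')-\dual{\mu'}{\phi}-\dual{\nu'}{\psi}$. Initially $e\le2$, and in every iteration \eqref{eq_dist} gives
\[
0\le e\le\dual{\pi'}{s}\le\Gamma W.
\]
If $W>2\tau$, then Step~(4) decreases $e$ by at least
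\[
(W-\tau)/2\ge W/4\ge\max\{e/(4\Gamma),\tau/2\}.
\]
Step~(5) does not increase $e$. An iteration that does not stop therefore starts with $e\ge\tau/2$ and multiplies $e$ by at most $1-1/(4\Gamma)$. This bounds the number of iterations.

(iii) At termination $\dual{\pi'}{s}\le2\Gamma\tau$. The coupling added in Step~(3) has mass at most $\tau$ and contributes at most $4\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Section~\ref{sec_err} we may assume (A) and $\gamma=d/2$. Let $\tau\le1/2$ be the largest power of two with $6\Gamma\tau\le\veps$. Then $1/\tau\le C_\a\veps^{-1/(1-\a)}$.

(i) Apply Proposition~\ref{prop_alg}. Constructing one network takes at most
\[
m=C_\a(n+\tau^{-d/2})\tau^{-\a}\log(1/\tau)
\]
operations, and $m$ also bounds its size. Step~(2) takes at most $C_\a m^{1+\a}$ operations, and there are at most $C_\a\tau^{-\a}\log(1/\tau)$ iterations. The total work, including the rounding of the weights by bisection, is at most $C_\a(n+\veps^{-d/2})^{1+C\a}$. Since $\a$ is arbitrary, the assertion follows.

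(ii) We may assume $\max\psi=0$. Atoms with $\psi<-2$ never attain the minimum in $\psi^c$ and are removed. Start with $\phi=-1$, so that $0\le s\le4$. Construct $G$, and compute $b(x)=\min_y\dist_G(x,y)$ by one backward sweep through the acyclic network. Then increase $\phi(x)$ by $\max\{b(x)-\tau,0\}/2$.

Let $e(x)=\psi^c(x)-\phi(x)=\min_ys(x,y)$. By \eqref{eq_dist} we have $e/\Gamma\le b\le2e+\tau$. The update thus preserves $0\le s\le4$, and the new error is at most $(1-1/(2\Gamma))e+\tau/2$. After $\lceil2\Gamma\log(4/\tau)\rceil$ repetitions we have $0\le e\le\tau+\Gamma\tau\le\veps$. The work is bounded as in (i).
\end{proof}

We record some consequences and limitations.

\begin{remarks}
(i) Let $c\in\cC^4$, and let $\mu,\nu$ have bounded densities. Suppose that their nodal weights on a quasiuniform mesh with $h\sim\veps^{1/2}$ are given. By Proposition~\ref{prop_err}, the continuous optimal cost is then obtained up to $\veps$ in $\cO(\veps^{-d/2-\a})$ operations.\\
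(ii) Part (ii) of the theorem determines the largest violation $\max_x(\phi-\psi^c)$ of the $MN$ dual constraints up to $\veps$, for arbitrary multipliers. It does not use the flow solver.\\
(iii) The theorem applies to smooth costs on compact $d$-dimensional manifolds if the atoms and the cost are given in a fixed finite atlas. One places the charts in disjoint subcubes and multiplies by cut-off functions.\\
(iv) The costs $|x-y|^p$ from~\cite{BH17} are covered with $\gamma=d/2$ if $p=2$, or if the supports have a fixed positive distance. For $p=3/2$ or $p=3$ and overlapping supports, the theorem only gives the exponent for $k=p$.
\end{remarks}

\section{Optimality of the Complexity Bound}\label{sec_low}
A cost function with fewer than four derivatives can hide favourable pairs in more places than an almost linear algorithm is able to inspect.

\begin{proposition}\label{prop_low}
Let $\mu_h$ and $\nu_h$ each be the uniform distribution on $m\ge10$ points with mutual distances at least $\rho\in(0,1]$. There is $c_0\in(0,1]$, depending only on $d$ and $k$, with the following property. For every possibly randomized algorithm that returns a transport plan after at most $m^2/100$ evaluations of the cost, there is $c\in\cC^k$ for which the expected cost of the plan exceeds $\OT(\mu_h,\nu_h)$ by more than $c_0\rho^k$.
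\end{proposition}

\begin{proof}
Denote the points by $x_i$ and $y_j$. Let $\chi$ be smooth, supported in the ball of radius $1/4$, and such that $\chi(0)=1$. Choose $\sigma(1),\dots,\sigma(m)\in\{1,\dots,m\}$ independently and uniformly, and set
\[
c(x,y)=-4c_0\rho^k\sum_{i=1}^m\chi\Big(\frac{x-x_i}{\rho}\Big)\chi\Big(\frac{y-y_{\sigma(i)}}{\rho}\Big).
\]
For small $c_0$ we have $c\in\cC^k$. The cost of a plan is $-4c_0\rho^k$ times the mass that it places on the pairs $(x_i,y_{\sigma(i)})$. An optimal plan places at least $1/m$ times the number of distinct values of $\sigma$ on these pairs. The expectation of this quantity is at least $1-(1-1/m)^m>0.63$.

Fix the random choices of the algorithm. Each evaluation can be answered by testing whether $\sigma(i)=j$ for one pair $(i,j)$, and we reveal the result of this test. At most $m/10$ indices $i$ are tested more than $m/10$ times. For each $i$, the probability that one of its first $\lfloor m/10\rfloor$ tests succeeds is at most $1/10$, as is seen by conditioning on the other values of $\sigma$. For every remaining index, given all answers, $\sigma(i)$ is uniformly distributed on at least $9m/10$ values.

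The expected mass that the algorithm places on the pairs $(x_i,y_{\sigma(i)})$ is therefore at most $1/10+1/10+10/(9m)<1/3$. Since $0.63-1/3>1/4$, the expected excess cost is larger than $c_0\rho^k$. This remains true for some fixed $\sigma$.
\end{proof}

Combining the two bounds determines the complexity at discretization accuracy.

\begin{theorem}\label{thm_sharp}
Fix $d\ge1$ and $k\ge2$. Let the atoms be the nodes of quasiuniform triangulations of $X$ and $Y$ with mesh-size $h\to0$, so that $n\sim h^{-d}$. Consider the task of finding a transport plan whose cost is within $h^2$ of the optimum. In the worst case over $c\in\cC^k$ and all marginals on the nodes, it requires at least a constant times $n^{\max\{1,4/k\}}$ operations. For every $\a>0$ it can be performed in $\cO(n^{\max\{1,4/k\}+\a})$ operations.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm_main} with $\veps=h^2$. If all weights are positive, a plan has at least $n/2$ nonzero entries, which gives the lower bound of order $n$. Finally, let $\rho=(h^2/c_0)^{1/k}$, so that $h\le\rho\le1$ for small $h$. Each triangulation contains $m\ge\rho^{-d}/C$ nodes with mutual distances at least $\rho$. By Proposition~\ref{prop_low}, more than $m^2/100\ge h^{-4d/k}/C\sim n^{4/k}$ evaluations are necessary.
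\end{proof}

\end{document}
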